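# Mixability in Games with State via Entropic Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixability decides whether constant regret is attainable in prediction with expert advice, and gives its exact value, provided that actions have no effect on later rounds. We remove this proviso. For every game with state in which a wrong state costs at most $D$ to correct, we show that the minimax regret against $K$ experts lies between $\eta_*^{-1}\log K$ and $\eta_*^{-1}\log K+2D$, where $\eta_*$ is a generalized mixability constant. We then study games in which movement is charged by a norm. A transformation of entropic duals reduces them to games without state, at every horizon when the losses are convex. This yields a one-round criterion for constant regret and exact minimax values. For squared loss on a ball of diameter one with movement cost $\lambda|a-a'|$, the minimax regret is $\frac12(1+\lambda)^2\log K$ if $\lambda\le1$ and $2\lambda\log K$ if $\lambda\ge1$. For the binary spherical loss, constant regret is possible exactly when $\lambda<1/6$.

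## 1 Introduction

Decisions often have lasting effects. A forecast may be expensive to revise, and a control input changes the state from which the next input is chosen. The classical theory of mixability excludes such problems, because the aggregating algorithm may jump to any prediction at no cost.

Reid, Frongillo, Williamson and Mehta [1] traced the guarantee of that algorithm to one property, the translation invariance of the dual of an entropy. Their argument allows any entropy. We use this freedom to let the entropy depend on the states of the player and the experts, so that it accounts for the future cost of their disagreement.

### 1.1 Prediction With Expert Advice in Games With State

A *game* has a metric space $S$ of states, an initial state $s^0$, a compact metric space $\mathcal A$ of actions and an arbitrary set $X$ of outcomes. An agent in state $s$ who plays $a$ and observes $x$ pays $\ell_x(s,a)\in\mathbb R$ and moves to $\tau_x(s,a)$. Both maps are continuous in $(s,a)$.

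The agents are the player and a set $\Theta$ of $K$ experts. Each has its own state, initially $s^0$. In each round the experts announce their actions, then the player announces its action, and then the outcome is revealed. The player is deterministic, and an adversary controls the experts and the outcomes.

Let $r^t_\theta$ be the player's total loss after $t$ rounds minus that of expert $\theta$. We write $R_T(K)$ for the smallest bound on $\max_\theta r^t_\theta$ that the player can guarantee for all $0\le t\le T$. We write $R(K)$ for the smallest bound that it can guarantee for all $t$. The game has *constant regret* if $R(K)<\infty$.

The game has *diameter* at most $D$ if, for all $s,s'\in S$, a player started at $s$ can keep its regret at most $D$ against a single expert started at $s'$. We call this *tracking* the expert. Bounded metric switching costs and bounded losses with finite memory give finite diameter, since the player can copy the expert's actions. So do contracting dynamics on a bounded state space with uniformly Lipschitz losses. A *stateless* game has one state, and $D=0$.

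**Definition 1 (Mixability).** A stateless loss is *$\eta$-mixable* if for every finite $\Theta$, every $\mu\in\Delta_\Theta$ and every $A\in\mathcal A^\Theta$, some action $a$ satisfies
$$\ell_x(a)\le \operatorname{Mix}_x(A,\mu):=-\eta^{-1}\log\sum_\theta\mu_\theta e^{-\eta\ell_x(A_\theta)}\qquad\text{for all }x.$$
We let $\eta(\ell)$ be the supremum of such $\eta>0$, or $0$ if there are none.

Throughout, $1/0=\infty$ and $1/\infty=0$.

**Theorem 1 (Vovk [2, 3]; Watkins, see [4]).** *In a stateless game, $R(K)=\eta(\ell)^{-1}\log K$ for every $K\ge2$.*

We recover this theorem, for arbitrary outcome sets, as a special case of Theorem 2.

### 1.2 Contributions

Theorem 2 extends Theorem 1 to every game of finite diameter, with no convexity or smoothness assumption. Constant regret is equivalent to generalized mixability (Definition 2). The associated constant determines $R(K)$ to within $2D$ for all $K$ simultaneously.

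For movement costs we identify the constant. The main tool is Lemma 1, which converts a mixability inequality for certain stateless *tilted* losses into one for the game with movement costs. It applies to every entropy and leaves the regret bound unchanged. It has two consequences.

- For convex losses, the minimax regret at every horizon is within a factor of four of that of the tilted game (Theorem 3).
- For convex or strictly proper losses, constant regret is possible precisely when the tilted losses are uniformly mixable, and their mixability constant gives $R(K)$ exactly (Theorem 4).

The upper bounds hold for every norm. The general lower bounds assume a smooth norm and allow the state to drift between rounds. No drift is needed for scalar predictions or for Euclidean squared loss.

### 1.3 Related Work

The optimality of the aggregating algorithm was established in [3, 4, 5], and mixability was expressed through Bayes risks in [6]. Generalized mixability was introduced in [1]. Mhammedi and Williamson [7] showed, under smoothness assumptions, that in stateless games no entropy improves on Shannon's. Mixability with batched outcomes is studied in [8]. None of these works lets an action affect later losses.

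Losses with memory and policy regret were studied in [9, 10], and general minimax bounds for dynamics appear in [11]. With switching costs, regret of order $\sqrt T$ is attainable [12, 13]. Recent work treats feedback graphs [14], continuum limits [15] and switching control [16], in regimes where regret grows polynomially in $T$. Curvature gives logarithmic or polylogarithmic regret for losses with memory [17] and for linear control [18, 19]. We know of no earlier characterization of constant regret with state, or exact value of it under movement costs.

Several ingredients are borrowed. The tournament in Appendix A.2 is Watkins's argument [4], and repeatedly splitting a large pool of experts is in the spirit of [3, 5]. Using minimax values as potentials is standard [20]. The dual vectors in §3.2 are analogous to shadow prices in markets with transaction costs [21], and our scalar algorithm has a no-trade interval as in [22].

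## 2 Generalized Mixability With State

### 2.1 Definitions and Notation

A *potential* is a coordinatewise nondecreasing function $\rho:\mathbb R^\Theta\to\mathbb R$ with $\rho(v+\alpha\mathbf 1)=\rho(v)+\alpha$ for all $\alpha\in\mathbb R$. Every potential is $1$-Lipschitz in the supremum norm.

An *entropy* is a proper, lower semicontinuous, convex function $\Phi$ on $\Delta_\Theta$. Its *entropic dual* is $\Phi^*(v)=\sup_\mu\langle\mu,v\rangle-\Phi(\mu)$. By convex duality, the entropic duals are exactly the convex potentials. For $H(\mu)=\sum_\theta\mu_\theta\log\mu_\theta$, the dual of $H/\eta$ is
$$\rho_\eta(v)=\eta^{-1}\log\sum_\theta e^{\eta v_\theta}.$$

A *configuration* $z=(s,(s_\theta)_\theta)$ lists the states of the player and the experts, and $z^0$ is the initial configuration. For $A\in\mathcal A^\Theta$ we write $\ell_x(z,A)=(\ell_x(s_\theta,A_\theta))_\theta$. The configuration after the round is denoted by $z'$.

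### 2.2 Mixability and the Generalized Aggregating Algorithm

**Definition 2.** Let $\Psi=(\Psi_z)$ and $\Psi'=(\Psi'_z)$ be families of potentials. A game is *$(\Psi,\Psi')$-mixable* if for all $z$, $v$ and $A$, some action $a$ satisfies
$$\ell_x(s,a)\le\Psi_z(v)-\Psi'_{z'}\big(v-\ell_x(z,A)\big)\qquad\text{for all }x.\tag{1}$$
It is *$\eta$-mixable up to a bounded correction* if there is a constant $C$ such that, for every finite $\Theta$, the game is $(\Psi,\Psi)$-mixable for some family with $|\Psi_z-\rho_\eta|\le C$ everywhere.

In a stateless game with $\Psi=\Psi'=\Phi^*$, inequality (1) is the dual form of $\Phi$-mixability from [1]. With $\Psi=\Psi'=\rho_\eta$ it is Definition 1.

**Definition 3 (Generalized Aggregating Algorithm).** Suppose the game is $(\Psi^{t-1},\Psi^t)$-mixable for each $t$. In round $t$, play an action satisfying (1) for this pair, with $v=r^{t-1}$.

By translation invariance, (1) says that $\Psi^t_{z^t}(r^t)$ does not increase with $t$. Therefore
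$$\Psi^t_{z^t}(r^t)\le\Psi^0_{z^0}(0).\tag{2}$$

## 3 Properties of Mixability With State

### 3.1 Mixability Is Equivalent to Constant Regret

**Theorem 2.** *For a game of diameter at most $D$ and for $\eta>0$, the following are equivalent.*

1. *$\limsup_{K\to\infty}R(K)/\log K\le1/\eta$.*
2. *For every finite $\Theta$ and $\mu\in\Delta_\Theta$, some strategy guarantees*
$$\langle\mu',r^t\rangle\le\eta^{-1}\mathrm{KL}(\mu'\|\mu)+2D\qquad\text{for all }t\text{ and all }\mu'\in\Delta_\Theta.$$
3. *The game is $\eta$-mixable up to a bounded correction.*

*Let $\eta_*$ be the supremum of such $\eta$, or $0$ if there are none. Then for every $K\ge2$,*
$$\eta_*^{-1}\log K\le R(K)\le\eta_*^{-1}\log K+2D.$$

The proof is in Appendix A.2. In a stateless game, statement 2 at $t=1$ is Definition 1, so Theorem 1 follows.

An additive term of order $D$ is necessary. Let $\mathcal A=X=[0,1]$, charge $|a-x|$ in the first round, and then move to an absorbing state with zero loss. This game has $D=1/2$, $\eta_*=\infty$ and $R(K)=1/2$.

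### 3.2 Movement Costs Reduce to Stateless Games

Let $\mathcal A\subset\mathbb R^d$ be compact and convex, let $s^0\in\mathcal A$, and let each $\ell_x:\mathcal A\to\mathbb R$ be continuous. Fix a norm $\|\cdot\|$, with dual unit ball $B$ and dual unit sphere $\partial B$. The norm is *smooth* if it is differentiable away from $0$.

**Definition 4.** In the *game with movement costs*, an agent in state $s$ who plays $a$ pays $\|a-s\|+\ell_x(a)$. Its next state is $a+w$, where the *drift* $w\in\mathbb R^d$ is part of the outcome and is common to all agents. In the game *without drift*, $w=0$ always.

For $u\in B$, the *tilted loss* at the outcome $y=(x,u')$ is
$$\ell^u_y(a)=\ell_x(a)+\langle u-u',a\rangle.$$
Its outcome set is $X\times\partial B$. In each round of the *tilted game*, the adversary first announces some $u\in\partial B$, and a stateless round is then played with loss $\ell^u$. We denote its minimax regret by $\widetilde R_T(K)$.

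The vectors $u$ and $u'$ linearize the cost of arriving at $a$ and of leaving it. For an entropic dual $\rho=\Phi^*$, define its *lift* by
$$\widehat\rho_z(v)=\max_{u\in B}\rho(v^u),\qquad v^u_\theta=v_\theta-\langle u,s-s_\theta\rangle.\tag{3}$$
Exchanging two maxima shows that $\widehat\rho_z$ is the dual of the convex envelope of
$$\mu\mapsto\Phi(\mu)-\Big\|s-\sum_\theta\mu_\theta s_\theta\Big\|.$$
This is our state-dependent entropy. Note that $\widehat\rho_z\ge\rho$ and $\widehat\rho_{z^0}=\rho$.

A *mixture* is a function $\ell_q=\sum_xq_x\ell_x$, where $q$ is a finitely supported distribution. We use the following condition, which convex losses satisfy.

**(C)** For every mixture $\ell_q$ and every $\xi$ with $\|\xi\|_*<2$, the minimizers of $\ell_q+\langle\xi,\cdot\rangle$ on $\mathcal A$ form a convex set.

**Lemma 1 (Lifting).** *Assume (C), and let $\rho'\le\rho$ be entropic duals. If $\ell^u$ is $(\rho,\rho')$-mixable for every $u\in\partial B$, then the game with movement costs is $(\widehat\rho,\widehat{\rho'})$-mixable.*

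The maximum in (3) runs over the whole ball, but the hypothesis concerns only the sphere. Interior values of $u$ arise when the player stands still, and the proof in Appendix A.1 shows that they need no hypothesis. This is what makes the resulting bounds sharp.

Applying the lemma to the value functions of the tilted game gives a reduction at every horizon.

**Theorem 3.** *If the losses are convex, the game with movement costs satisfies $R_T(K)\le\widetilde R_T(K)$. If in addition the norm is smooth and drift is allowed, then $\widetilde R_T(K)\le R_{2T+1}(K)$, and for $T\ge3$,*
$$\tfrac14\widetilde R_T(K)\le R_T(K)\le\widetilde R_T(K).$$

### 3.3 The Exact Constant Regret Under Movement Costs

**Theorem 4.** *Suppose every mixture $\ell_q$ has a convex set of minimizers, and let $\eta_\partial=\inf_{u\in\partial B}\eta(\ell^u)$. Then, with or without drift,*
$$R(K)\le\eta_\partial^{-1}\log K\qquad\text{for all }K\ge2.$$
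*Equality holds in each of the following cases:*

*(a) the norm is smooth and drift is allowed;*

*(b) there is no drift, $\mathcal A\subset\mathbb R$ is an interval, and each endpoint is the unique minimizer of some $\ell_x$.*

*In these cases, constant regret is possible if and only if $\eta_\partial>0$.*

Theorems 3 and 4 are proved in Appendices A.3 and A.4. The hypothesis of Theorem 4 covers convex losses and strictly proper losses. By reparametrization, case (b) covers any cost $|\psi(a)-\psi(a')|$ with $\psi$ continuous and strictly increasing.

**Example 1 (A lazy aggregating algorithm).** For convex losses on an interval with cost $\lambda|a-a'|$, the optimal strategy is explicit. With $\eta=\eta_\partial\in(0,\infty)$, keep two weight vectors
$$\mu^\pm_\theta\propto\exp\big(\eta(r_\theta\pm\lambda s_\theta)\big).$$
Let $b^\pm$ be the action given by Definition 1 for the loss $\ell^{\pm\lambda}$ and the weights $\mu^\pm$. If $b^+\ge s$, play $b^+$. Otherwise, if $b^-\le s$, play $b^-$. Otherwise stay at $s$. This rule is verified in Appendix A.1.

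To evaluate $\eta_\partial$ we use the following versions of the curvature criteria of [5, 6].

**Lemma 2.** *Consider a stateless loss on $\mathcal A$ whose mixtures have convex sets of minimizers, and let $L(q)=\min_a\ell_q(a)$.*

*(i) If $H/\eta+L$ is convex on the distributions over each finite set of outcomes, the loss is $\eta$-mixable.*

*(ii) Suppose $\mathcal A$ is an interval and the loss is $C^2$ and $\eta$-mixable. If an interior point $a$ minimizes $\ell_q$, then $\eta\,\mathbb E_q[\ell_x'(a)^2]\le\mathbb E_q[\ell_x''(a)]$.*

**Corollary 1 (Squared loss).** *Let $\mathcal A=X$ be a Euclidean ball of diameter one in any dimension, with loss $|a-x|^2$ and movement cost $\lambda|a-a'|$, where $\lambda>0$. With or without drift, and for all $K\ge2$,*
$$R(K)=c(\lambda)\log K,\qquad c(\lambda)=\begin{cases}(1+\lambda)^2/2,&\lambda\le1,\\ 2\lambda,&\lambda\ge1.\end{cases}$$

**Corollary 2 (Spherical loss).** *Let $\mathcal A=[0,1]$, $X=\{0,1\}$ and $n(a)=\sqrt{a^2+(1-a)^2}$. Take the losses $\ell_1(a)=-a/n(a)$ and $\ell_0(a)=-(1-a)/n(a)$, with movement cost $\lambda|a-a'|$. With or without drift, and for all $K\ge2$, constant regret is possible if and only if $\lambda<1/6$.*

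Both are proved in Appendix A.5. The second shows that a mixable loss can lose constant regret entirely at a finite price of movement.

## 4 Conclusions and Open Questions

Mixability continues to characterize constant regret when actions have lasting effects. Shannon entropy fixes the dependence on the number of experts, and the state enters through a bounded correction to that entropy. For movement costs the correction is explicit, and the constant can be read off from one-round games.

### 4.1 Are Drift and Smoothness Needed?

In dimension two or more, our general lower bounds use large drifts to make the movement cost linear. We do not determine the exact regret of an arbitrary loss without drift, or under a nonsmooth norm such as $\ell_1$. Without drift, Theorem 2 still applies and Theorem 4 gives $\eta_*\ge\eta_\partial$. When does equality hold?

### 4.2 Which Other Games Have a One-Round Criterion?

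The correction in Theorem 2 is a minimax value, and the theorem gives no procedure for computing it. Quadratic movement costs and linear-quadratic control are natural next cases in which to seek an explicit formula.

## References

[1] M. D. Reid, R. M. Frongillo, R. C. Williamson and N. Mehta. Generalized mixability via entropic duality. arXiv:1406.6130, 2014.

[2] V. Vovk. Aggregating strategies. *COLT*, 1990.

[3] V. Vovk. A game of prediction with expert advice. *J. Comput. Syst. Sci.*, 1998.

[4] V. Vovk and F. Zhdanov. Prediction with expert advice for the Brier game. *JMLR*, 2009.

[5] D. Haussler, J. Kivinen and M. K. Warmuth. Sequential prediction of individual sequences under general loss functions. *IEEE Trans. Inf. Theory*, 1998.

[6] T. van Erven, M. D. Reid and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *JMLR*, 2012.

[7] Z. Mhammedi and R. C. Williamson. Constant regret, generalized mixability, and mirror descent. *NeurIPS*, 2018.

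[8] D. Adamskiy, A. Bellotti, R. Dzhamtyrova and Y. Kalnishkan. Aggregating algorithm for prediction of packs. *Machine Learning*, 2019.

[9] N. Merhav, E. Ordentlich, G. Seroussi and M. J. Weinberger. On sequential strategies for loss functions with memory. *IEEE Trans. Inf. Theory*, 2002.

[10] R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

[11] K. Bhatia and K. Sridharan. Online learning with dynamics: a minimax perspective. *NeurIPS*, 2020.

[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

[13] S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

[14] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco and T. Koren. The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851, 2026.

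[15] Continuum limits of prediction with expert advice under switching costs. arXiv:2612.29752, 2026.

[16] M. Nakamura, K. Ito and H. Ishii. Online switching control as learning with experts. arXiv:2611.18352, 2026.

[17] O. Anava, E. Hazan and S. Mannor. Online learning for adversaries with memory: price of past mistakes. *NeurIPS*, 2015.

[18] N. Agarwal, E. Hazan and K. Singh. Logarithmic regret for online control. *NeurIPS*, 2019.

[19] D. J. Foster and M. Simchowitz. Logarithmic regret for adversarial online control. *ICML*, 2020.

[20] A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.

[21] E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. *J. Econ. Theory*, 1995.

[22] M. H. A. Davis and A. R. Norman. Portfolio selection with transaction costs. *Math. Oper. Res.*, 1990.

## A Appendix

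### A.1 Proof of Lemmas

**Lemma 3.** *Let $h(b,p)$ be continuous on a product of two finite-dimensional compact convex sets, and affine in $p$. If $\arg\min_bh(b,p)$ is convex for every $p$, then $h$ has a saddle point.*

*Proof.* The correspondence $(b,p)\mapsto\arg\min h(\cdot,p)\times\arg\max h(b,\cdot)$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which is a saddle point. ∎

**Proof of Lemma 1.** Fix $z$, $v$ and $A$. For $y=(x,u')\in X\times B$, define
$$g_y(b)=\ell_x(b)-\langle u',b\rangle+\rho'\Big(\big(v_\theta-\|A_\theta-s_\theta\|-\ell_x(A_\theta)+\langle u',A_\theta\rangle\big)_\theta\Big)-\widehat\rho_z(v).$$
If the player chooses $b$, its next state minus that of expert $\theta$ is $b-A_\theta$, whatever the drift. By translation invariance, (1) therefore asks for some $b\in\mathcal A$ with
$$\|b-s\|+g_y(b)\le0\qquad\text{for all }y\in X\times B.\tag{4}$$

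For $u\in B$ we have $\|A_\theta-s_\theta\|\ge\langle u,A_\theta-s_\theta\rangle$ and $\widehat\rho_z(v)\ge\rho(v^u)$. Monotonicity and translation invariance give
$$\langle u,b-s\rangle+g_y(b)\le\ell^u_y(b)+\rho'\big(v^u-\ell^u_y(A)\big)-\rho(v^u).\tag{5}$$
We record two consequences.

**(α)** If $u\in\partial B$, a single $b$ makes the right side of (5) nonpositive for all $y\in X\times B$. For $u'\in\partial B$ this is the hypothesis. It extends to $u'\in B$ because the right side is convex in $u'$.

**(β)** For any $u\in B$ and any one $y$, some $b$ makes the right side of (5) nonpositive. Take the $A_\theta$ with the smallest $\ell^u_y(A_\theta)$. The right side is then at most $\rho'(v^u)-\rho(v^u)\le0$.

Fix a finite set $Y\subset X\times\operatorname{int}B$. For $q\in\Delta_Y$, put $g_q=\sum_yq_yg_y$ and
$$h(b;q,u)=\langle u,b-s\rangle+g_q(b),\qquad F(q)=\min_{b\in\mathcal A}\big[\|b-s\|+g_q(b)\big].$$
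The function $F$ is continuous. Since $\|u-\mathbb E_qu'\|_*<2$, condition (C) shows that $h(\cdot\,;q,u)$ has a convex set of minimizers.

For fixed $q$, Lemma 3 gives a saddle point $(b_q,u_q)\in\mathcal A\times B$. Thus $\langle u_q,b_q-s\rangle=\|b_q-s\|$ and
$$F(q)=\|b_q-s\|+g_q(b_q)=\min_bh(b;q,u_q).$$
If $b_q\ne s$, then $u_q\in\partial B$, and (α) gives $F(q)\le0$. Hence
$$F(q)>0\quad\Longrightarrow\quad s\in\mathcal A\ \text{ and }\ F(q)=g_q(s).\tag{6}$$
By (β), $F\le0$ at every point mass.

Suppose that $F(q_0)>0$. By (6), some $y\in Y$ has $g_y(s)\ge F(q_0)$. Along the segment from $q_0$ to the point mass at $y$, we then have $g_q(s)\ge F(q_0)$. By (6) again, $F$ takes no value in $(0,F(q_0))$ on this segment. But $F$ starts at $F(q_0)$ and ends at a nonpositive value, which contradicts continuity. So $F\le0$ on $\Delta_Y$.

Now apply Lemma 3 with $p=(q,u)$:
$$\min_b\max_{y\in Y}\big[\|b-s\|+g_y(b)\big]=\max_{q,u}\min_bh(b;q,u)\le\max_qF(q)\le0.$$
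As $Y$ was arbitrary and $\mathcal A$ is compact, one $b$ satisfies (4) on all of $X\times\operatorname{int}B$. Continuity in $u'$ extends this to $X\times B$. ∎

**Verification of Example 1.** Take $\rho=\rho'=\rho_\eta$ and $v=r$ above. By (5), for all $y$,
$$\lambda(b^+-s)+g_y(b^+)\le0,\qquad-\lambda(b^--s)+g_y(b^-)\le0.$$
This is (4) in the first two cases of the rule.

In the third case $b^+<s<b^-$. Fix $y$, and let $-u$ be a subgradient of $g_y$ at $s$. If $|u|\le\lambda$, then $s$ minimizes $u(b-s)+g_y(b)$, so (β) gives $g_y(s)\le0$. If $u>\lambda$, then $g_y(s)\le g_y(b^+)-\lambda(s-b^+)\le0$. The case $u<-\lambda$ is symmetric. ∎

**Proof of Lemma 2.** (i) Fix $A$, $\mu$ and a finitely supported $q$. Let $\mu^x_\theta\propto\mu_\theta e^{-\eta\ell_x(A_\theta)}$, so that
$$\operatorname{Mix}_x(A,\mu)=\langle\mu^x,\ell_x(A)\rangle+\eta^{-1}\mathrm{KL}(\mu^x\|\mu).$$
Factor the joint distribution $q_x\mu^x_\theta$ as $\pi_\theta q^\theta_x$. The average of $\mathrm{KL}(\mu^x\|\mu)$ is at least the mutual information $\sum_\theta\pi_\theta H(q^\theta)-H(q)$. Hence
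$$\mathbb E_q\operatorname{Mix}_x(A,\mu)\ge\sum_\theta\pi_\theta\big(L+H/\eta\big)(q^\theta)-H(q)/\eta\ge L(q).$$
Lemma 3 now gives an action that satisfies Definition 1 on any given finite set of outcomes. Compactness gives one for all outcomes.

(ii) Apply Definition 1 to the actions $a,b$ with weights $1-\epsilon,\epsilon$. Since $a$ minimizes $\ell_q$,
$$\mathbb E_q\log\big(1-\epsilon+\epsilon e^{\eta(\ell_x(a)-\ell_x(b))}\big)\le0.$$
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $\mathbb E_qe^{\eta(\ell_x(a)-\ell_x(b))}\le1$. Equality holds at $b=a$, so the second derivative in $b$ is nonpositive there. This is the claim. ∎

### A.2 Proof of Theorem 2

**Values.** For a potential $\rho$, let $V^\rho_z(v)$ be the smallest bound on $\sup_{t\ge0}\rho(v+r^t)$ that the player can guarantee when play starts from configuration $z$.

An optimal strategy exists. Strategies map the adversary's past moves to actions, so they form a product of copies of $\mathcal A$, which is compact. The payoff of each finite play is continuous on this product. The supremum over plays is therefore lower semicontinuous and attains its minimum.

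**The lower bound.** Split $KK'$ experts into $K$ groups of size $K'$. Run an optimal player on each group, and treat these $K$ players as experts. This gives $R(KK')\le R(K)+R(K')$. Since $R$ is nondecreasing, $R(N)\le\lceil\log N/\log K\rceil R(K)$, and so
$$c:=\lim_{N\to\infty}\frac{R(N)}{\log N}=\inf_{K\ge2}\frac{R(K)}{\log K}\in[0,\infty].$$
Statement 1 says that $c\le1/\eta$. Once the equivalence is proved, we have $\eta_*=1/c$. The lower bound on $R(K)$ then follows from the display, and the upper bound follows from statement 2 with uniform $\mu$.

**1 ⇒ 2.** Put $\rho^\mu(r)=\eta^{-1}\log\sum_\theta\mu_\theta e^{\eta r_\theta}$. By the Gibbs variational formula, statement 2 says that $V^{\rho^\mu}_{z^0}(0)\le2D$. It suffices to treat uniform $\mu$. Rational priors then follow by duplicating experts, and general priors follow by approximation on their support.

Suppose that $V^{\rho^\mu}_{z^0}(0)>2D+\gamma$ for some $\gamma>0$, with $\mu$ uniform on $K$ experts. Fix an optimal strategy against $N$ experts. Statement 1 implies $R(N)<\infty$. We construct a play against this strategy.

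*A stage.* After any history, assign each of the $N$ experts to one of $K$ imaginary leaders. Start the leaders at $s^0$, and let each expert track its leader from its current state. Also start an imaginary player at $s^0$, and let it track the real player.

The imaginary player is thereby following a strategy for the game against the $K$ leaders. So some finite sequence of leader actions and outcomes gives it a regret vector $\tilde r$ with $\rho^\mu(\tilde r)>2D+\gamma$. Play this sequence, and put $g_i=\tilde r_i-2D$. By the two tracking guarantees, the real regret to each follower of leader $i$ increases by at least $g_i$. Moreover,
$$\frac1K\sum_ie^{\eta g_i}\ge e^{\eta\gamma}.\tag{7}$$

*An epoch.* Choose $m$ with $e^{\eta\gamma m}\ge4(1+m\log K)$, and let $M=K^m$. We maintain a set of *active* experts, initially all $N$. Let $n$ be their number and $\underline r$ the smallest regret to any of them.

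If $n\ge M$, give each label in $\{1,\dots,K\}^m$ to $\lfloor n/M\rfloor\ge n/(2M)$ active experts. Play $m$ stages, where the $j$th entry of a label names the leader in stage $j$. The remaining experts are assigned arbitrarily.

Each label has a total guaranteed gain, the sum of its $m$ values $g_i$. Sort these totals as $G_1\ge\dots\ge G_M$. Multiplying (7) over the stages gives
$$\frac1M\sum_{k=1}^Me^{\eta G_k}\ge e^{\eta\gamma m}\ge4(1+\log M)\ge4\sum_{k=1}^M\frac1k.$$
So some $k$ satisfies $(k/M)e^{\eta G_k}\ge4$. Keep active only the holders of the best $k$ labels. The new values $n'$ and $\underline r'$ satisfy
$$n'\ge\frac{kn}{2M}\ge\frac n{2M},\qquad n'e^{\eta\underline r'}\ge2ne^{\eta\underline r}.$$

*Conclusion.* Take $N=M(2M)^J$ and play epochs until $n<M$. This eventually happens, because $ne^{\eta\underline r}$ doubles in each epoch and never exceeds $Ne^{\eta R(N)}$. It takes at least $J$ epochs. At the end,
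$$Me^{\eta R(N)}\ge ne^{\eta\underline r}\ge2^JN.$$
Letting $J\to\infty$ gives $\eta c\ge1+\log2/\log(2M)>1$, contradicting statement 1.

**2 ⇒ 3.** Let $\Psi_z=V^{\rho_\eta}_z$. It is nondecreasing, translation invariant and at least $\rho_\eta$. With $\mu_\theta\propto e^{\eta v_\theta}$ we have $\rho_\eta(v+r)=\rho_\eta(v)+\rho^\mu(r)$. Statement 2 therefore gives $\Psi_{z^0}\le\rho_\eta+2D$.

From a general configuration $z$, let imaginary experts started at $s^0$ track the real ones. Run an optimal player from $z^0$ against them, and track that player. Each regret increases by at most $2D$, so $\Psi_z\le\rho_\eta+4D$.

Finally, take a strategy that is optimal for $(z,v)$, and let $a$ be its response to $A$. Whatever the outcome, its continuation still guarantees $\Psi_z(v)$. Thus
$$\Psi_{z'}\big(v+\ell_x(s,a)\mathbf 1-\ell_x(z,A)\big)\le\Psi_z(v),$$
which is (1).

**3 ⇒ 1.** Since $\rho_\eta(r)\ge\max_\theta r_\theta$, inequality (2) gives $R(K)\le\eta^{-1}\log K+2C$. ∎

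### A.3 Proof of Theorem 3

**Upper bound.** We may assume $\widetilde R_T(K)<\infty$. Define $\rho^{(0)}(v)=\max_\theta v_\theta$ and
$$\rho^{(j+1)}(v)=\max\Big\{\rho^{(0)}(v),\ \sup_{u\in\partial B,\,A}\ \min_b\ \sup_{y\in X\times\partial B}\big[\ell^u_y(b)+\rho^{(j)}(v-\ell^u_y(A))\big]\Big\}.$$
The minimum is attained by lower semicontinuity. Backward induction gives $\rho^{(T)}(0)=\widetilde R_T(K)$.

By induction, each $\rho^{(j)}$ is nondecreasing and translation invariant, and $\rho^{(j)}\le\rho^{(j+1)}$. In particular these functions are finite for $j\le T$. They are also convex, because the bracket is jointly convex in $(b,v)$, and suprema and partial minimization preserve convexity.

By construction, every $\ell^u$ with $u\in\partial B$ is $(\rho^{(j+1)},\rho^{(j)})$-mixable. Lemma 1 lets us run the algorithm of Definition 3 with $\Psi^t$ equal to the lift of $\rho^{(T-t)}$. By (2),
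$$\max_\theta r^t_\theta\le\Psi^t_{z^t}(r^t)\le\rho^{(T)}(0)=\widetilde R_T(K).$$

**Lower bound.** For $u\in\partial B$, choose a unit vector $e$ with $\langle u,e\rangle=1$. By smoothness, $u$ is the gradient of the norm at $e$. After the drift $w=-Ne$, an agent who plays $a$ and then $a'$ pays the movement cost
$$\|Ne+a'-a\|=N+\langle u,a'\rangle-\langle u,a\rangle+o(1)$$
as $N\to\infty$, uniformly in $a,a'\in\mathcal A$. Call this a *drift of type $u$*. We discard the term $N$, which is common to all agents, and charge $-\langle u,a\rangle$ to the earlier round. We choose the successive values of $N$ so that the total error in any regret is at most $\epsilon$.

Given a strategy for the game with movement costs, play the tilted game as follows. When $u$ and $A$ are announced, simulate two rounds.

1. The first is an auxiliary round with a fixed outcome in $X$, followed by a drift of type $u$.
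2. In the second, the experts play $A$, and we output the strategy's response. When $(x,u')$ is revealed, we supply the outcome $x$ and a drift of type $u'$.

In the second round every agent is charged exactly its tilted loss.

In an auxiliary round, the charge is a function of the action that is common to all agents and known beforehand. This includes the very first round, whose arrival cost is $\|a-s^0\|$. We let all experts play a minimizer of this function, so that auxiliary rounds cannot decrease any regret.

To evaluate the regret after $t$ tilted rounds, append one more auxiliary round with no drift. The tilted regret is at most $\epsilon$ plus the regret in these $2t+1$ rounds. Hence $\widetilde R_T(K)\le R_{2T+1}(K)$. This simulation does not use convexity, and it works equally well with no horizon.

Finally, restarting shows that $\widetilde R_T$ is subadditive in $T$. For $T\ge3$, put $j=\lfloor(T-1)/2\rfloor$. Then $2j+1\le T\le4j$, so $\widetilde R_T\le4\widetilde R_j\le4R_T$. ∎

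### A.4 Proof of Theorem 4

**Upper bound.** Let $0<\eta<\eta_\partial$. Every $\ell^u$ with $u\in\partial B$ is then $\eta$-mixable. As in (α), this remains true with outcomes in $X\times B$.

We verify (C). The case $\xi=0$ is the hypothesis. For $0<\|\xi\|_*<2$, put $u=\xi/\|\xi\|_*$, so that $u-\xi\in\operatorname{int}B$. Choose a finitely supported distribution of $u'\in B$ with mean $u-\xi$, whose support affinely spans $\mathbb R^d$. Let $Q$ be its product with $q$. Then
$$\mathbb E_Q\ell^u_y=\ell_q+\langle\xi,\cdot\rangle.$$

Suppose $a$ and $a'$ both minimize this function. Mixing them with equal weights gives an action whose loss at every $y$ is at most $\frac12(\ell^u_y(a)+\ell^u_y(a'))$. The inequality is strict wherever the two losses differ. By minimality they therefore agree on the support of $Q$. For $x$ in the support of $q$, the affine function
$$u'\mapsto\ell_x(a)-\ell_x(a')+\langle u-u',a-a'\rangle$$
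then vanishes on an affinely spanning set. Hence $a=a'$, which proves (C).

Lemma 1 with $\rho=\rho'=\rho_\eta$, together with (2), gives $R(K)\le\eta^{-1}\log K$. Let $\eta\uparrow\eta_\partial$.

**Lower bound in case (a).** Fix $u\in\partial B$. The simulation in Appendix A.3 gives regret at most $R(K)+\epsilon$ in the stateless game with loss $\ell^u$. By Theorem 1, $R(K)\ge\eta(\ell^u)^{-1}\log K$. Take the supremum over $u$.

**Lower bound in case (b).** We may take $\mathcal A=[0,1]$ with cost $\lambda|a-a'|$. Let $x_i$ be an outcome whose loss is uniquely minimized at $i\in\{0,1\}$. A *phase at $i$* consists of $N$ rounds with outcome $x_i$, in which all experts play $i$. By compactness and uniqueness of the minimizer,
$$\epsilon_N:=\max_{i\in\{0,1\}}\ \max_{b\in[0,1]}\Big[2\lambda|b-i|-N\big(\ell_{x_i}(b)-\ell_{x_i}(i)\big)\Big]\longrightarrow0.$$
Choose the lengths of successive phases so that these errors sum to at most $\epsilon$.

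Fix $u\in\{\pm\lambda\}$, and simulate each round of the game with loss $\ell^u$ in three steps.

1. Play a phase at $0$ if $u=\lambda$, or at $1$ if $u=-\lambda$.
2. Play one round with the given expert actions, output the strategy's response, and supply the outcome $x$.
3. Play a phase at $1$ if $u'=\lambda$, or at $0$ if $u'=-\lambda$.

An agent who stays at the prescribed endpoints and plays $a$ in step 2 pays $\ell_x(a)+(u-u')a$, plus terms common to all such agents. The experts are of this kind.

For the player, select in each phase an action $b$ of least loss among those it played there. Its losses in that phase total at least $N\ell_{x_i}(b)$. Its total movement is at least the length of the path through $s^0$, the selected actions and its step 2 actions, taken in time order. Replacing a selected $b$ by $i$ increases the cost of this path by at most $2\lambda|b-i|$. So the player saves at most $\epsilon_N$ per phase by not staying at the endpoint.

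The simulated regret is therefore at most $R(K)+\epsilon$, and Theorem 1 completes the proof as in case (a). ∎

### A.5 Proof of Corollaries 1 and 2

**Corollary 1.** Note that
$$c(\lambda)=\max_{0\le a\le1}2(1-a)(\lambda+a).$$

*Upper bound.* Centre the ball at $0$ and fix $u$ with $|u|=\lambda$. With $m_y=x+(u'-u)/2$,
$$\ell^u_y(a)=|a|^2-2\langle a,m_y\rangle+|x|^2.$$
Thus $L(q)=\mathbb E_q|x|^2-G(\bar m)$, where $\bar m=\mathbb E_qm_y$ and
$$G(m)=\begin{cases}|m|^2,&|m|\le\frac12,\\ |m|-\frac14,&|m|\ge\frac12.\end{cases}$$
The gradient of $G$ is Lipschitz. Off the sphere $|m|=\frac12$, its Hessian is at most $1/\max(\frac12,|m|)$ times the identity.

Put $\sigma=|\bar m|$. Since $|m_y+u/2|\le(1+\lambda)/2$,
$$\mathbb E_q|m_y-\bar m|^2\le\Big(\frac{1+\lambda}2\Big)^2-\Big(\frac\lambda2-\sigma\Big)^2=\big(\tfrac12+\sigma\big)\big(\lambda+\tfrac12-\sigma\big).$$
The right side, divided by $\max(\frac12,\sigma)$, is at most $c(\lambda)$. For $\sigma\le\frac12$, substitute $a=\frac12-\sigma$. For $\sigma\ge\frac12$, the quotient is at most $2\lambda\le c(\lambda)$.

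Now move $q$ in a direction $\zeta$ with $\sum_y\zeta_y=0$, within the relative interior of a finite simplex. By Cauchy–Schwarz,
$$\Big|\sum_y\zeta_ym_y\Big|^2\le\mathbb E_q|m_y-\bar m|^2\ \sum_y\zeta_y^2/q_y.$$
The last sum is the second derivative of $H$ in the direction $\zeta$. Hence $c(\lambda)H+L$ is convex. Lemma 2(i) and Theorem 4 give $R(K)\le c(\lambda)\log K$.

*Lower bound.* Use no drift, and restrict the experts and outcomes to a diameter through $s^0$. Projecting the player's actions onto this diameter increases neither loss nor movement. So we may take $\mathcal A=X=[0,1]$.

For $u=\lambda$, the outcomes $(1,\lambda)$ and $(0,-\lambda)$ have tilted losses $(a-1)^2$ and $a^2+2\lambda a$. Given $a\in(0,1)$, weight these two outcomes so that the mean derivative at $a$ vanishes. The mean squared derivative is then $4(1-a)(\lambda+a)$, and both second derivatives equal $2$. Lemma 2(ii) gives $1/\eta_\partial\ge2(1-a)(\lambda+a)$. Take the supremum over $a$ and apply Theorem 4(b). ∎

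**Corollary 2.** Differentiation gives $\ell_x'(a)=(a-x)/n(a)^3$. So the loss is strictly proper, and both cases of Theorem 4 apply. Consider a distribution of tilted outcomes with $\mathbb Ex=\pi$ and $\mathbb E(u-u')=\xi$, where $|\xi|\le2\lambda$. The derivative of the expected tilted loss is
$$\frac{\varphi_\xi(a)-\pi}{n(a)^3},\qquad\text{where }\ \varphi_\xi(a)=a+\xi\,n(a)^3,\quad\varphi_\xi'(a)=1+3\xi\,n(a)(2a-1).$$

Suppose $\lambda<1/6$. Then $\varphi_\xi'\ge1-6\lambda>0$, so the minimizer is unique and Lipschitz in $(\pi,\xi)$. The gradient of $L$ on the simplex over the four tilted outcomes is the loss vector of this minimizer, and is therefore Lipschitz. Since $H$ is strongly convex, $H/\eta+L$ is convex for small $\eta$. Lemma 2(i), applied to $u=\pm\lambda$, gives $\eta_\partial>0$.

Suppose $\lambda\ge1/6$. Take $u=\lambda$, and choose $u'$ independent of $x$ with $\xi=1/3$. Then $\varphi_\xi$ is strictly increasing, $\varphi_\xi(0)=1/3$ and $\varphi_\xi'(0)=0$. For small $a>0$, choose $\pi=\varphi_\xi(a)$, so that $a$ is the minimizer.

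As $a\downarrow0$, the mean second derivative $\varphi_\xi'(a)/n(a)^3$ tends to $0$. The mean squared derivative is at least $\pi(1-\pi)/n(a)^6$, which tends to $2/9$. Lemma 2(ii) gives $\eta_\partial=0$. ∎
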